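# A short proof of the Y structure theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Mani, Spirtes and Cooper showed that a causal relation can be discovered by scoring directed acyclic graphs (DAGs) on four measured variables, even when any number of other variables are hidden. In the large sample limit, the DAG $W_1 \to X \leftarrow W_2$, $X \to Z$ scores highest exactly when the generating network has the same d-separations among those variables, and in that case $X$ is an unconfounded cause of $Z$. This paper gives a short, self-contained proof. If this DAG scores highest, then none of its three arcs can be deleted, and so each arc is witnessed by a path in the generating network. These three paths yield both the d-separation pattern and the causal conclusion. The other direction is a parameter count. The proof uses no partial ancestral graphs, no theory of Markov equivalence and no enumeration of graphs.

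## 1 Introduction

When some variables are hidden, there may be no DAG on the measured variables that captures their independences exactly, and the highest scoring DAG need not have a causal meaning. Theorem 4 of (Mani et al., 2006) shows that the Y structure is an exception. If it scores highest in the limit, then it captures the independences exactly, and its arc $X \to Z$ is causal and unconfounded. Conversely, if it captures the independences exactly, then it scores highest.

The original proof has three parts:

1. That the Y structure wins when it should is derived from the characterization of Markov equivalence (Verma & Pearl, 1991) and from Proposition 8 of (Chickering, 2002).
2. That it loses otherwise is shown by a three-case analysis of the partial ancestral graph (PAG) of the generating network. Two of the cases rest on inspecting all PAGs with certain adjacencies.
3. The causal conclusion is quoted from the theory of PAGs (Spirtes et al., 2000).

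Later work offers more direct routes to the first and third parts. Lam (2023) compares the numbers of parameters of discrete DAGs through their parameterizing sets, which are the sets recorded by the characteristic imset (Studený et al., 2010). Our Lemma 4 is that method applied to one graph. Mooij and Cremers (2015) obtain the causal conclusion from two independences and two dependences. Versteeg et al. (2022) extend their result to cycles and selection bias, using the inference rules of Claassen and Heskes (2011). The device of joining two paths at $X$ to exclude confounding, which we also use, appears in (Sevilla & Mayn, 2021). These works start from a known pattern of independences and dependences, so they do not supply the second part. Chickering and Meek (2002) do study scores in the presence of hidden variables. They use single-arc comparisons to show that greedy search reaches an inclusion-optimal DAG, but such a DAG can still miss independences.

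We know of no earlier replacement for the PAG analysis in the second part. The contribution of this paper is one elementary argument, Lemma 3, that settles the second and third parts together. It expands the arcs of the Y structure into paths through hidden variables, an idea familiar from latent projections (Verma & Pearl, 1991). No separate causal identification theorem is then needed, and every graphical fact that we use is proved from the definitions.

Section 2 fixes terminology, and Section 3 records the basic properties of the Y structure. Section 4 proves the theorem under the same two assumptions on the score that Mani et al. use. Appendix A verifies those assumptions for the BIC score, and for the BDe score when the measured distribution is positive. Appendix B shows that for BDe the theorem can fail without positivity.

## 2 Background

Variables are written in italic upper case, their values in lower case, and sets of variables in bold. Each variable $V$ has a finite number $r_V \ge 2$ of states.

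### 2.1 Bayesian networks

A DAG $G$ *represents* a distribution $\theta$ on its vertices if $\theta$ is a product of conditional probability tables, one for each vertex $V$ given its parents $\mathrm{pa}(V)$. It is enough to check such a factorization where $\theta>0$, because both sides sum to 1. The number of parameters of $G$ is

$$d(G)=\sum_V (r_V-1)\prod_{U\in \mathrm{pa}(V)} r_U. \tag{1}$$

Deleting an arc lowers $d(G)$. By the chain rule, a complete DAG represents every distribution.

Suppose that $G$ represents $\theta$, and order the vertices so that parents precede children. Summing out the vertices after $V$ shows that $V$ depends on its predecessors only through its parents. This gives the following form of the Markov condition:

> **(M)** Two non-adjacent vertices are independent given the parents of the later one.

A *confounder* (common cause) of $X$ and $Z$ is a vertex that has a directed path to $X$, and also a directed path to $Z$ that avoids $X$.

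### 2.2 d-separation

A *walk* is a sequence of vertices in which consecutive vertices are adjacent. A *path* is a walk with no repeated vertex. An interior occurrence of a vertex is a *collider* if both neighboring arcs of the walk point into it, and a *non-collider* otherwise.

A walk is *open given* $\mathbf C$ if every collider has a descendant in $\mathbf C$ and no non-collider is in $\mathbf C$. Here a vertex counts as its own descendant. Distinct vertices $U,V\notin\mathbf C$ are *d-connected* given $\mathbf C$ if some path between them is open given $\mathbf C$. Otherwise they are *d-separated*, written $U\perp V\mid \mathbf C$.

The following standard fact (see, e.g., Forré, 2021) allows us to join paths without checking whether they cross. We use it without further mention.

**Lemma 1.** *If distinct vertices $U,V\notin\mathbf C$ are joined by a walk that is open given $\mathbf C$, then they are d-connected given $\mathbf C$.*

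*Proof.* Take a shortest such walk. If some vertex $T$ occurs twice, delete the stretch between the two occurrences and merge them. Only the merged occurrence needs checking, and only if it is interior. If it is a non-collider, then so was one of the old occurrences, and $T\notin\mathbf C$. If it is a collider, follow the deleted stretch from its start for as long as the arcs point forward. By acyclicity we stop before its end, at a collider of the old walk, so $T$ has a descendant in $\mathbf C$. Thus the shorter walk is open, a contradiction. □

## 3 The Y structure

Let $\mathbf O=\{W_1,W_2,X,Z\}$. The *Y structure* $S_y$ is the DAG on $\mathbf O$ with arcs $W_1\to X$, $W_2\to X$ and $X\to Z$. Any two of its vertices are joined by a single path, whose only possible interior vertex is $X$. Its d-separations are therefore exactly the five statements

$$W_1\perp W_2,\qquad W_i\perp Z\mid \{X\},\qquad W_i\perp Z\mid\{X,W_j\}, \tag{2}$$

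where, here and below, $\{i,j\}=\{1,2\}$.

**Lemma 2.** *$S_y$ represents $\theta$ iff the statements (2) hold in $\theta$ as independences.*

*Proof.* $S_y$ represents $\theta$ iff, wherever $\theta>0$,

$$\theta(w_1,w_2,x,z)=\theta(w_1)\,\theta(w_2)\,\theta(x\mid w_1,w_2)\,\theta(z\mid x). \tag{3}$$

By the chain rule, this says that $W_1$ and $W_2$ are independent and that $\theta(z\mid x,w_1,w_2)=\theta(z\mid x)$. The last equation implies the four statements about $Z$. Conversely, those statements give $\theta(z\mid x,w_1,w_2)=\theta(z\mid x,w_1)=\theta(z\mid x)$. □

## 4 The Y structure theorem

The setting is that of (Mani et al., 2006).

**Definition 1 (Consistent score).** A score for DAGs, computed from $m$ iid cases drawn from $\theta$, is *consistent at $\theta$* if, with probability 1, the following hold for all large $m$:

1. A DAG that represents $\theta$ scores higher than any DAG that does not.
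2. If $G$ and $G'$ both represent $\theta$ and $d(G)<d(G')$, then $G$ scores higher than $G'$.

**Definition 2 (Embedded pure Y structure).** A network whose variables include $\mathbf O$ contains an *embedded pure Y structure* (EPYS) if its d-separations $U\perp V\mid\mathbf C$ with $U,V\in\mathbf O$ and $\mathbf C\subseteq\mathbf O\setminus\{U,V\}$ are exactly those in (2).

**Context 1.** B is a discrete causal Bayesian network whose variables include $\mathbf O$. Its other variables are hidden. The data are iid cases from its marginal distribution $\theta$ on $\mathbf O$. The marginal Markov and Faithfulness conditions hold: two variables of $\mathbf O$ are independent in $\theta$ given a subset of the other two iff that subset d-separates them in B.

The main step concerns only the graph of B.

**Lemma 3 (Three paths).** *Suppose that* B *has the d-separations (2) and the d-connections*

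$$W_1\not\perp X\mid\{W_2\},\qquad W_2\not\perp X\mid\{W_1\},\qquad X\not\perp Z. \tag{4}$$

*Then $X$ is an ancestor of $Z$, there is no confounder of $X$ and $Z$, and* B *contains an EPYS.*

*Proof.* By (4), there are paths $\pi_i$ from $W_i$ to $X$, open given $\{W_j\}$, and a path $\rho$ from $X$ to $Z$ with no collider.

*Each $\pi_i$ has no collider and points into $X$.* If $\pi_i$ had a collider, we could follow $\pi_i$ to its first collider and then follow a directed path to $W_j$. This walk has no collider, contrary to $W_1\perp W_2$. For the same reason, $\pi_1$ followed by the reverse of $\pi_2$ must have a collider, and that collider can only be $X$.

*The path $\rho$ is directed, and there is no confounder.* Let $\sigma$ be any walk from $X$ to $Z$ that has no collider and does not return to $X$. Its first arc points out of $X$, since otherwise $\pi_1$ followed by $\sigma$ would be open given $\{X\}$, contrary to $W_1\perp Z\mid\{X\}$. In particular $\rho$ starts out of $X$, and having no collider, it is directed from $X$ to $Z$. A confounder $H$ would give such a walk $X\leftarrow\cdots\leftarrow H\to\cdots\to Z$ whose first arc points into $X$, so there is none.

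*The interior vertices of the three paths are hidden.* The vertex $X$ is an endpoint of each path. The path $\pi_i$ avoids $W_j$, because it is open given $\{W_j\}$ and has no collider. If $Z$ lay on $\pi_i$, or $W_i$ on $\rho$, then the subpath between $W_i$ and $Z$ would avoid $X$ and have no collider, contrary to $W_i\perp Z\mid\{X\}$.

Now take a path of $S_y$ that is open given some $\mathbf C\subseteq\mathbf O$, and replace each of its arcs by the corresponding path $\pi_1$, $\pi_2$ or $\rho$. The inserted vertices are hidden non-colliders. If $X$ is interior, then it is a collider iff it was one before, and it still has $Z$ as a descendant. So the resulting walk in B is open given $\mathbf C$. Hence every d-connection of $S_y$ holds in B, and B has no d-separations on $\mathbf O$ beyond (2). □

**Lemma 4.** *Assume Context 1, and suppose that* B *contains an EPYS. If a DAG $G\neq S_y$ on $\mathbf O$ represents $\theta$, then $d(G)>d(S_y)$.*

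*Proof.* Let $\mathcal F(G)$ be the collection of sets consisting of a vertex together with some (possibly none) of its parents. By acyclicity, such a set determines its vertex. Writing $r_U=1+(r_U-1)$ in (1) and expanding gives a sum of positive terms,

$$d(G)=\sum_{\mathbf A\in\mathcal F(G)}\ \prod_{U\in\mathbf A}(r_U-1).$$

So it suffices to show that $\mathcal F(G)$ properly contains $\mathcal F(S_y)$. The latter consists of the four singletons, the three pairs containing $X$, and $\mathbf T=\{W_1,W_2,X\}$.

Every independence supplied by (M) must be in the list (2). Hence $X$ is adjacent in $G$ to the other three vertices. If $W_1$ and $W_2$ are adjacent, then the last vertex of the triangle $\mathbf T$ has the other two as parents. If they are not, then by (M) and (2) the later of them has no parents. It is therefore a parent of $X$, so $X$ comes after both, and $W_1\to X\leftarrow W_2$. In either case $\mathbf T\in\mathcal F(G)$, and so $\mathcal F(G)\supseteq\mathcal F(S_y)$.

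If equality held, $G$ would consist of $W_1\to X\leftarrow W_2$ and an arc between $X$ and $Z$. Since $G\ne S_y$, that arc would be $Z\to X$. Then (M) would make $W_1$ and $Z$ marginally independent, which is not in (2). □

**Theorem 1 (Mani et al., 2006, Theorem 4).** *Assume Context 1, and score the DAGs on $\mathbf O$ by any score that is consistent at $\theta$.*

1. *If* B *contains an EPYS, then with probability 1, for all large $m$, $S_y$ scores higher than every other DAG. Moreover, $X$ is an ancestor of $Z$ in* B, *and $X$ and $Z$ have no confounder, measured or hidden.*
2. *If* B *does not contain an EPYS, then with probability 1, for all large $m$, some DAG scores higher than $S_y$.*

*Proof.* Suppose that B contains an EPYS. By Lemma 2, $S_y$ represents $\theta$. By Lemma 4, every other DAG either fails to represent $\theta$ or has more parameters, so $S_y$ wins. An EPYS satisfies (2) and (4), so Lemma 3 gives the causal claims.

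Suppose that B does not contain an EPYS. If $S_y$ does not represent $\theta$, then it loses to a complete DAG. If it does, then (2) holds in B by Lemma 2, and so one of the d-connections (4) fails by Lemma 3. The corresponding independence allows us to drop $w_1$ or $w_2$ from $\theta(x\mid w_1,w_2)$, or $x$ from $\theta(z\mid x)$, in (3). Thus $S_y$ with one arc deleted still represents $\theta$, and $S_y$ loses to that DAG. □

## 5 Discussion

The proof identifies the competitors that matter. In the limit, $S_y$ beats all 542 other DAGs on $\mathbf O$ iff it beats four of them: any one complete DAG, and the three DAGs obtained by deleting one of its arcs. The first comparison certifies the independences (2), and the other three certify the dependences (4). The remaining sixteen dependences of an EPYS, and the causal claims, follow from the three paths.

Discreteness matters only for the parameter count. In linear Gaussian models the number of parameters is a constant plus the number of arcs, and the proof of Lemma 4 shows that any competitor representing $\theta$ has at least four arcs. The same argument therefore covers consistent scores for those models, with densities in place of tables.

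## A Appendix: Scoring measures

Consistency of the usual scores is classical (Haughton, 1988; Nishii, 1988; Chickering, 2002), and Mani et al. obtain it by citation. We include the standard argument so that nothing here rests on their lemmas.

Let $\ell_G$ be the maximized log likelihood of $G$ on the data $D$, and let $\mathrm{BIC}(G)=\ell_G-\tfrac12 d(G)\log m$. The BDe score (Heckerman et al., 1995) is

$$P(G,D)=P(G)\prod_{\text{rows}}\ \frac{\Gamma(a)}{\Gamma(a+N)}\prod_k\frac{\Gamma(a_k+N_k)}{\Gamma(a_k)}. \tag{5}$$

There is one row for each vertex $V$ and each configuration of its parents. Within a row, $N_k$ counts the cases with that configuration and $V=k$, the $a_k>0$ are fixed hyperparameters, $N=\sum_k N_k$ and $a=\sum_k a_k$. The structure prior $P(G)$ is positive.

**Lemma 5.** *BIC is consistent at every $\theta$. BDe is consistent at every strictly positive $\theta$.*

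*Proof.* All estimates below hold with probability 1. Let $\hat\theta$ be the empirical distribution. Up to a term that does not depend on $G$, we have $\ell_G=-m\delta_G$, where $\delta_G$ is the minimum of the Kullback–Leibler divergence $\mathrm{KL}(\hat\theta\,\|\,q)$ over the distributions $q$ that $G$ represents. These $q$ form a compact set, being a continuous image of a product of simplices.

If $G$ does not represent $\theta$, then $\liminf\delta_G>0$, because $\hat\theta\to\theta$ and $\mathrm{KL}(\hat\theta\,\|\,q)\ge\frac12\|\hat\theta-q\|_1^2$ (Pinsker's inequality). If $G$ represents $\theta$, then

$$0\le m\delta_G\le m\,\mathrm{KL}(\hat\theta\,\|\,\theta)\le m\sum_{o:\,\theta(o)>0}\frac{(\hat\theta(o)-\theta(o))^2}{\theta(o)}=O(\log\log m),$$

by $\log t\le t-1$ and the law of the iterated logarithm. The BIC difference is therefore positive and of order $m$ in the first comparison of Definition 1, and positive and of order $\log m$ in the second.

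If $\theta$ is strictly positive, then every count $n$ in (5) is of order $m$. For fixed $c>0$, Stirling's formula gives

$$\log\Gamma(n+c)=n\log n-n+(c-\tfrac12)\log m+O(1).$$

Each row of $V$ therefore contributes $\sum_k N_k\log(N_k/N)-\frac12(r_V-1)\log m+O(1)$ to $\log P(G,D)$. Summing over the rows gives $\log P(G,D)=\mathrm{BIC}(G)+O(1)$, and the bounded term does not affect either comparison. □

These score differences tend to infinity. Hence, for positive $\theta$, the BDe posterior probability of $S_y$ tends almost surely to 1 if B contains an EPYS, and to 0 otherwise.

## B Appendix: Zero probabilities

Theorem 1 does not assume that $\theta$ is positive. Its application to BDe does, whereas Mani et al. state no such condition. The following example shows that the condition cannot simply be omitted. It uses the known tendency of the uniform BDe score to favor superfluous parents (Suzuki, 2017).

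Let $W_1$, $W_2$ and $\varepsilon$ be independent fair bits. Let $X=W_1+W_2+\varepsilon$, and let $Z=1$ if $X=3$ and $Z=0$ otherwise. This defines a network B with structure $S_y$, so B contains an EPYS.

To check Faithfulness, note that each line below lists two events that are individually possible under the stated conditions but cannot occur together.

| Events | Conditions |
|---|---|
| $W_i=1$ and $X=0$ | any subset of $\{W_j=0,\ Z=0\}$ |
| $X=2$ and $Z=1$ | any subset of $\{W_1=1,\ W_2=1\}$ |
| $W_i=0$ and $Z=1$ | none, or $W_j=1$ |
| $W_1=1$ and $W_2=1$ | $X=1$, with or without $Z=0$ |

This gives eighteen of the nineteen required dependences. For the last, the four values of $(W_1,W_2)$ have probabilities $\frac27,\frac27,\frac27,\frac17$ given $Z=0$, which is not a product distribution. So Context 1 holds.

Use the uniform BDe score with equivalent sample size $\alpha$, and compare $S_y$ with the DAG $G$ obtained by adding $W_1\to Z$. Apart from the structure prior, only the rows of $Z$ in (5) differ. If $Z$ has $s$ rows, then each has $a_0=a_1=\alpha/(2s)$. A row that never occurs contributes 1. A row of positive probability has all its cases in one cell, and so contributes a factor of order $m^{-\alpha/(2s)}$.

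In $S_y$ all four rows occur, giving order $m^{-\alpha/2}$. In $G$ six of the eight rows occur, giving order $m^{-3\alpha/8}$. Hence $P(G,D)/P(S_y,D)\to\infty$ with probability 1, although B contains an EPYS.
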